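\documentclass[a4paper,12pt]{article}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }
{\ \rule{0.75em}{0.75em}\smallskip}

\newcommand{\D}{\mathcal{D}_{\beta}^{\delta}}
\newcommand{\PR}{\mathbb{P}_{R}}

\begin{document}

\begin{center}
\Large\bf A short convergence proof of the projected gradient method
for $\alpha\ell_{1}-\beta\ell_{2}$ sparsity regularization
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\smallskip
\begin{quote}
{\bf Abstract.} Ding and Han introduced an implicit projected gradient (PG)
method for the $\alpha\ell_1-\beta\ell_2$ sparsity regularization. Their main
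theorem states that a subsequence of the iterates tends to a nonzero stationary
point, and their argument rests on identifying each iterate as a global
minimizer of a non-convex surrogate function. In this paper, we prove the
theorem without any auxiliary minimization problem: we test the projection
inequality with the previous iterate and expand two squares. The proof works
under a weaker step size condition, which is sharp. We also give a short proof
of their second convergence theorem, on Morozov's discrepancy principle, with
convergence in the $\ell_1$-norm. Examples show that the main theorem fails at
the critical step size and in the infinite dimensional space $\ell_2$.
\end{quote}

{\bf Keywords.} projected gradient method, $\alpha\ell_1-\beta\ell_2$
regularization, stationary point, Morozov's discrepancy principle

\section{Introduction}

We consider the recovery of a sparse solution $x$ of the operator equation
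\begin{equation}\label{equ1_1}
Ax=y
\end{equation}
from data $y^{\delta}$ with $\|y^{\delta}-y\|_Y\le\delta$. Here $A$ is a bounded
linear operator from $\ell_2$ to a Banach space $Y$. In \cite{DH19}, Ding and
Han regularized \eqref{equ1_1} by the non-convex problem
\begin{equation}\label{equ1_2}
\min\mathcal{J}_{\alpha,\beta}^{\delta}(x)=\frac1q\|Ax-y^{\delta}\|_Y^q
+\alpha\|x\|_{\ell_1}-\beta\|x\|_{\ell_2},\quad \alpha\ge\beta\ge0,\ q\ge1.
\end{equation}
In \cite{DH20}, they replaced the $\ell_1$ penalty by a constraint, following
\cite{DFL08}. For $A:\mathbb{R}^n\to\mathbb{R}^m$ and $q=2$, the problem becomes
\begin{equation}\label{equ1_3}
\min\D(x)=\frac12\|Ax-y^{\delta}\|_{\ell_2}^2-\beta\|x\|_{\ell_2}
\quad{\rm subject~to}~x\in B_R,
\end{equation}
where $B_R:=\{x\mid\|x\|_{\ell_1}\le R\}$ and $R>0$. Their PG method for
\eqref{equ1_3} is the implicit iteration
\begin{equation}\label{equ1_4}
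x^{k+1}=\PR\left(x^k+\frac{\beta x^{k+1}}{\lambda\|x^{k+1}\|_{\ell_2}}
-\frac1\lambda A^*(Ax^k-y^{\delta})\right),
\end{equation}
where $\lambda>0$ and $\PR$ is the Euclidean projection onto $B_R$. The main
theorem \cite[Theorem 4.10]{DH20} asserts that, under
\cite[Assumption 4.6]{DH20}, a subsequence of $\{x^k\}$ tends to a nonzero
stationary point of \eqref{equ1_3}. Numbered statements are quoted from the
arXiv versions of the cited papers.

\subsection{Some earlier convergence proofs}

The proof in \cite{DH20} is built on the surrogate function
\[
\Phi_\lambda(w,x)=\D(w)-\frac12\|A(w-x)\|_{\ell_2}^2
+\frac\lambda2\|w-x\|_{\ell_2}^2 .
\]
Lemmas 4.2--4.5 of that paper treat the existence of its minimizers, their
behavior for large $\lambda$, its Hessian, and the equivalence of
\eqref{equ1_4} with the minimization of $\Phi_\lambda(\cdot,x^k)$ on $B_R$.
Lemma 4.7 then deduces that $\D(x^k)$ decreases. The delicate point is the
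passage from \eqref{equ1_4} to global minimality. The argument given for it
applies convexity on a whole segment, whereas the Hessian has been examined at
one endpoint only. The surrogate function approach was later carried over to
nonlinear problems in \cite{ZD23} and to the $\ell_1^2-\eta\ell_2^2$ penalty in
\cite{LD25}.

General results on non-convex forward-backward splitting, such as \cite{ABS13},
take the decrease in the subproblem as a hypothesis, which for \eqref{equ1_4}
remains to be verified. Stationary points of the subproblem are admitted in
\cite{AS26}, but with step sizes tending to zero.

The work closest to ours is that of Lou and Yan \cite{LY18} on the penalized
problem, where each iterate is by definition a global minimizer of a proximal
subproblem. They solve the subproblem in closed form (Lemma 1), prove a growth
inequality at its minimizers (Lemma 2), and combine this with the descent lemma
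(Theorem 1). The elementary estimate \eqref{equ3_3} below is, in a rearranged
form, the one in their Lemma 2, and the constant in our \eqref{equ3_5} has the
same form as in their inequality (9).

\subsection{Contribution and organization}

We show that the subproblem can be left out altogether. The inequality that
characterizes $\PR$, tested with $x^k$, already gives the decrease of $\D$, and
its limit is the stationarity condition. These two uses of the projection
inequality are classical for the explicit PG method. Our observation is that,
with \eqref{equ3_3}, they also suffice for the implicit method \eqref{equ1_4}.
No surrogate function, proximal mapping or minimality of the iterates is needed,
and no result of the papers above is invoked. The proof also identifies the
sharp step size condition.

The other convergence theorem of Ding and Han, \cite[Theorem 3.9]{DH20},
concerns \eqref{equ1_2} under Morozov's discrepancy principle; see also
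\cite{DH23}. Its proof quotes from \cite{DH19} the weak lower semi-continuity
and the Radon-Riesz property of the non-convex penalty. We replace both by a
single application of dominated convergence.

Section \ref{sec2} fixes the notation. The main theorem is proved in Section
\ref{sec3}, and the theorem on the discrepancy principle in Section \ref{sec4}.
Section \ref{sec5}, on which the proofs do not depend, contains examples that
mark the limits of the main theorem.

\section{Preliminaries}\label{sec2}

From now on, $\|\cdot\|$ stands for $\|\cdot\|_{\ell_2}$. Note that
$\|x\|\le\|x\|_{\ell_1}$. If $\beta>0$, an expression $\beta x/\|x\|$
presupposes $x\ne0$; if $\beta=0$, it is read as $0$. For $0\le\eta\le1$, we put
$\mathcal{R}_\eta(x)=\|x\|_{\ell_1}-\eta\|x\|$, with the value $+\infty$ on
$\ell_2\setminus\ell_1$.

\begin{definition}
A point $x^*\in B_R$ is a stationary point of \eqref{equ1_3} if
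\begin{equation}\label{equ2_1}
\left\langle\frac{\beta x^*}{\|x^*\|}-A^*(Ax^*-y^{\delta}),\,w-x^*\right\rangle
\le0\quad\forall\,w\in B_R .
\end{equation}
\end{definition}

\begin{definition}
An $\mathcal{R}_\eta$-minimum solution is a solution of \eqref{equ1_1} at which
$\mathcal{R}_\eta$ is smallest among all solutions.
\end{definition}

We need only one property of the projection, which is standard.

\begin{lemma}\label{lemma2_3}
For every $v\in\mathbb{R}^n$ and $w\in B_R$, we have
$\langle v-\PR(v),\,w-\PR(v)\rangle\le0$.
\end{lemma}
\begin{proof}
Let $p=\PR(v)$. As $B_R$ is convex, $\|v-p-t(w-p)\|^2$ is minimal on $[0,1]$ at
$t=0$. Its derivative there, $-2\langle v-p,w-p\rangle$, is therefore
non-negative.
\end{proof}

\section{The projected gradient method via the projection inequality}\label{sec3}

Let $A:\mathbb{R}^n\to\mathbb{R}^m$ be linear, $r:=\|A^*A\|=\|A\|^2$,
$\beta\ge0$ and $\lambda>0$. As in \cite[Theorem 4.10]{DH20}, a sequence
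$\{x^k\}$ satisfying \eqref{equ1_4} is given. The initial vector $x^0$ is
arbitrary, and the solution $x^{k+1}$ of \eqref{equ1_4} need not be unique.

\begin{assumption}\label{assumption3_1}
$\displaystyle\gamma:=2\lambda-r-\sup_{k\ge1}\frac{\beta}{\|x^k\|}>0$.
\end{assumption}

This is weaker than \cite[Assumption 4.6]{DH20}, which requires $r<1$ and
\begin{itemize}
\item[(A1)] $\|Ax\|^2\le\frac{\lambda r}{2}\|x\|^2$ for all $x$;
\item[(A2)] $\lambda\ge\beta\max\{{\rm eig}(x^k)\}$ for all $k$,
\end{itemize}
where ${\rm eig}(x)$ denotes the eigenvalues of the matrix
$I/\|x\|-xx^{T}/\|x\|^3$. Indeed, (A1) gives $r\le\lambda r/2<\lambda/2$. For
$n\ge2$ the eigenvalues are $0$ and $1/\|x\|$, so (A2) says that
$\beta/\|x^k\|\le\lambda$. Hence $\gamma>\lambda/2$. For $n=1$, see Remark
\ref{remark3_3}.

\begin{theorem}\label{theorem3_2}{\rm(Convergence)}
Under Assumption \ref{assumption3_1}, the sequence $\{x^k\}$ has a convergent
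subsequence, and the limit $x^*$ of any such subsequence is a stationary point
of \eqref{equ1_3}. If $\beta>0$ or $A^*y^{\delta}\ne0$, then $x^*\ne0$.
\end{theorem}
\begin{proof}
Put $d^k=x^{k+1}-x^k$. By \eqref{equ1_4} and Lemma \ref{lemma2_3},
\begin{equation}\label{equ3_1}
\left\langle\frac{\beta x^{k+1}}{\|x^{k+1}\|}-A^*(Ax^k-y^{\delta})-\lambda d^k,\,
w-x^{k+1}\right\rangle\le0\quad\forall\,w\in B_R .
\end{equation}
For $k\ge1$ we have $x^k\in B_R$, and the choice $w=x^k$ gives
\begin{equation}\label{equ3_2}
\lambda\|d^k\|^2\le\frac{\beta}{\|x^{k+1}\|}\langle x^{k+1},d^k\rangle
-\langle Ax^k-y^{\delta},Ad^k\rangle .
\end{equation}
Expanding two squares and using $a^2-b^2\le2a(a-b)$, we find
\begin{align}
2\langle x^{k+1},d^k\rangle&=\|d^k\|^2+\|x^{k+1}\|^2-\|x^k\|^2\nonumber\\
&\le\|d^k\|^2+2\|x^{k+1}\|\left(\|x^{k+1}\|-\|x^k\|\right),\label{equ3_3}\\
-2\langle Ax^k-y^{\delta},Ad^k\rangle
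&=\|Ad^k\|^2+\|Ax^k-y^{\delta}\|^2-\|Ax^{k+1}-y^{\delta}\|^2.\label{equ3_4}
\end{align}
Since $\|Ad^k\|^2\le r\|d^k\|^2$, substitution into \eqref{equ3_2} yields
\begin{equation}\label{equ3_5}
\gamma\|d^k\|^2\le\left(2\lambda-r-\frac{\beta}{\|x^{k+1}\|}\right)\|d^k\|^2
\le2\left(\D(x^k)-\D(x^{k+1})\right).
\end{equation}
Thus $\{\D(x^k)\}_{k\ge1}$ is non-increasing. It is bounded below by $-\beta R$,
so it converges, and $d^k\to0$ by \eqref{equ3_5}.

Since $B_R$ is compact, $\{x^k\}$ has a convergent subsequence. If
$x^{k_j}\to x^*$, then also $x^{k_j+1}\to x^*$. For $\beta>0$, Assumption
\ref{assumption3_1} gives $\|x^*\|\ge\beta/(2\lambda)>0$. So we may let
$k=k_j\to\infty$ in \eqref{equ3_1}, and we obtain \eqref{equ2_1}. Finally, if
$\beta=0$ and $x^*=0$, then \eqref{equ2_1} reads
$\langle A^*y^{\delta},w\rangle\le0$ for all $w\in B_R$, which forces
$A^*y^{\delta}=0$.
\end{proof}

\begin{remark}\label{remark3_3}
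Theorem \ref{theorem3_2} contains \cite[Theorem 4.10]{DH20} apart from two
degenerate cases, in which that statement, taken literally, is false. If $n=1$,
then ${\rm eig}(x)=0$, condition {\rm(A2)} is empty, and the iterates can cycle
between non-stationary points. Theorem \ref{theorem3_2} does apply to $n=1$ when
{\rm(A2)} is read as $\lambda\ge\beta/\|x^k\|$, its meaning in all other
dimensions. If $\beta=0$ and $A^*y^{\delta}=0$, the limit is stationary but can
be zero. Both failures occur in Subsection \ref{ssec5_1}.
\end{remark}

\begin{remark}
Under Assumption \ref{assumption3_1}, the iterates need not minimize the
surrogate function, even locally. Take $n=2$, $A=0$, $y^{\delta}=0$,
$\lambda=1$ and $\beta=R=2$. The constant sequence $x^k=(1,1)$ satisfies
\eqref{equ1_4} with $\gamma=2-\sqrt2$. On the edge $w=(1+t,1-t)$ of $B_R$, the
function $\Phi_\lambda(w,x^k)=t^2-2\sqrt{2+2t^2}$ has a strict local maximum at
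$t=0$.
\end{remark}

\section{Regularization under Morozov's discrepancy principle}\label{sec4}

We return to $A:\ell_2\to Y$ and suppose that \eqref{equ1_1} has a solution in
$\ell_1$. This holds in the setting of \cite{DH20}, where there is a sparse
solution. The next result contains \cite[Theorem 3.9]{DH20}, which asserts
convergence in $\ell_2$.

\begin{theorem}\label{theorem4_1}{\rm(Convergence)}
Let $\|y-y^{\delta_j}\|_Y\le\delta_j\to0$, $\alpha_j>0$ and
$0\le\beta_j\le\alpha_j$, and suppose that
$\eta_j:=\beta_j/\alpha_j\to\eta\in[0,1)$. Let $x_j$ be a minimizer of
$\mathcal{J}_{\alpha_j,\beta_j}^{\delta_j}$ with
\begin{equation}\label{equ4_1}
\tau_1\delta_j\le\|Ax_j-y^{\delta_j}\|_Y\le\tau_2\delta_j,
\end{equation}
where $1\le\tau_1\le\tau_2$ are fixed. Then a subsequence of $\{x_j\}$ converges
in $\ell_1$, and hence in $\ell_2$, to an $\mathcal{R}_\eta$-minimum solution.
If there is only one such solution, the whole sequence converges to it.
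\end{theorem}
\begin{proof}
Any solution $z\in\ell_1$ of \eqref{equ1_1} has
$\|Az-y^{\delta_j}\|_Y\le\delta_j\le\|Ax_j-y^{\delta_j}\|_Y$. So the minimality
of $x_j$ implies
\begin{equation}\label{equ4_2}
\|x_j\|_{\ell_1}-\eta_j\|x_j\|\le\|z\|_{\ell_1}-\eta_j\|z\| .
\end{equation}
In particular, $(1-\eta_j)\|x_j\|_{\ell_1}\le\|z\|_{\ell_1}$, and $\{x_j\}$ is
bounded in $\ell_1$. Passing to a subsequence, we have $x_j\rightharpoonup x^*$
in $\ell_2$, hence componentwise, and $x^*\in\ell_1$ by Fatou's lemma. By
\eqref{equ4_1}, $Ax_j\to y$, so $Ax^*=y$.

We may therefore take $z=x^*$ in \eqref{equ4_2}, which gives
\[
\|x_j\|_{\ell_1}-\|x^*\|_{\ell_1}\le\eta_j\left(\|x_j\|-\|x^*\|\right)
\le\eta_j\|x_j-x^*\|_{\ell_1}.
\]
Consequently,
\begin{equation}\label{equ4_3}
(1-\eta_j)\|x_j-x^*\|_{\ell_1}
\le\sum_i\left(|x_{j,i}-x^*_i|-|x_{j,i}|+|x^*_i|\right).
\end{equation}
The $i^{\rm th}$ term lies in $[0,2|x_i^*|]$ and tends to $0$ as $j\to\infty$.
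By dominated convergence and $\eta<1$, we get $x_j\to x^*$ in $\ell_1$. The
limit of \eqref{equ4_2} is then $\mathcal{R}_\eta(x^*)\le\mathcal{R}_\eta(z)$,
so $x^*$ is an $\mathcal{R}_\eta$-minimum solution. The same argument applies to
every subsequence of the original sequence, which proves the last assertion.
\end{proof}

The treatment of the sum in \eqref{equ4_3} is the case $p=1$ of the Brezis-Lieb
lemma \cite{BL83}. It is also the usual proof of the weak$^*$ Kadec-Klee
property of $\ell_1$, a standard tool in convex $\ell_1$ regularization
(\cite{FHV15}). Bounds for the $\ell_1$ error with the factor $1-\eta$ were
obtained under source conditions in \cite{DH24}.

\section{Examples}\label{sec5}

\subsection{Example 1: The critical step size}\label{ssec5_1}

Let $n\ge1$, $A=\frac12I$, $y^{\delta}=0$ and $\lambda=R=2$, and let $e_i$ denote
the $i^{\rm th}$ unit vector. Then $r=\frac14$ and (A1) holds. Take
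$\beta=\frac{15}{4}$ and $x^k=(-1)^ke_1$. The argument of $\PR$ in
\eqref{equ1_4} is
\[
\left(1-\tfrac{15}{8}-\tfrac18\right)x^k=x^{k+1}\in B_R,
\]
so \eqref{equ1_4} is satisfied, and $\gamma=4-\frac14-\frac{15}{4}=0$. Neither
of the cluster points $x^*=\pm e_1$ is stationary, because the left side of
\eqref{equ2_1} equals $\frac72$ for $w=2x^*$. Hence $\gamma>0$ cannot be relaxed
to $\gamma\ge0$. For $n=1$, this sequence also satisfies the literal form of
(A2).

With $\beta=0$ and the other data unchanged, $x^k=(7/8)^ke_1$ satisfies
\eqref{equ1_4}, (A1) and (A2), and it tends to $0$.

\subsection{Example 2: The space $\ell_2$}

In \cite[Remark 4.11]{DH20}, the extension of the main theorem to $\ell_2$ is
left open. We show that it fails for general bounded $A$. Let $y^{\delta}=0$,
$\lambda=\beta=2$, $R=16$ and $Ae_i=(\frac12+\frac1{4i})^{1/2}e_i$ for $i\ge1$.
Then $r=\frac34$ and (A1) holds. The operator $M=I-\frac12A^*A$ is diagonal with
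entries $m_i=\frac34-\frac1{8i}$, and \eqref{equ1_4} reads
\begin{equation}\label{equ5_1}
x^{k+1}=\PR\left(Mx^k+\frac{x^{k+1}}{\|x^{k+1}\|}\right).
\end{equation}
Let $x^0$ be the unit vector in the direction of $(\exp(-i^2))_{i\ge1}$, and
define
\[
x^{k+1}=Mx^k+\frac{Mx^k}{\|Mx^k\|}.
\]
Then $\|x^{k+1}\|=1+\|Mx^k\|$, so $1\le\|x^k\|\le4$ by induction. In particular,
$\beta/\|x^k\|\le\lambda$, which is (A2). The argument of $\PR$ in
\eqref{equ5_1} equals $x^{k+1}$. Thus \eqref{equ5_1} holds once we show that all
iterates lie in $B_R$.

The vector $x^k$ is a positive multiple of $(m_i^k\exp(-i^2))_{i\ge1}$. Since
$\log m_i$ is concave in $i$, the second differences of $i\mapsto\log x^k_i$ are
at most $-2$. If $x_p^k$ is a largest component, it follows that
$x^k_{p\pm l}\le x_p^k\exp(-l(l-1))$ whenever $l\ge1$ and $p\pm l\ge1$. Hence
\[
\|x^k\|_{\ell_1}\le x_p^k\Big(1+2\sum_{l\ge1}\exp(-l(l-1))\Big)
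\le4\|x^k\|\le R .
\]
Finally, for each fixed $i$,
\[
0<x_i^k\le\frac{4x_i^k}{x_{i+1}^k}
=4\exp(2i+1)\left(\frac{m_i}{m_{i+1}}\right)^k\to0\quad{\rm as}~k\to\infty .
\]
So $x^k\rightharpoonup0$ while $\|x^k\|\ge1$. The sequence has neither a norm
convergent subsequence nor a nonzero weak cluster point.

\end{document}
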